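# Multi-Subspace Representation and the Limits of Its Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Subspace Representation (MSR) of Luo, Nie, Ding and Huang replaces a data matrix $X$ by $XZ$, where $Z$ minimizes an $\ell_2/\ell_1$ loss with trace norm and $\ell_1$ penalties. This paper determines how much Gaussian noise of level $\sigma$ such a step removes in the worst case. We consider $n$ well-sampled points in $\mathbb R^p$, with $n$ between a large fixed power of $p$ and $e^{\sqrt p}$, and measure the square of the mean distance to the clean points. For $\sigma\le1/p$ we construct independent, well separated affine subspaces on which MSR has error of order $\sigma^2p$ for all parameter values. This is the order of the error of the raw data. Requiring $Z$ to be doubly stochastic lowers the worst-case error to order $\sigma^2\sqrt{p\log n}$, and no tuning does better. A different convex, data-independent penalty, for which we claim no efficient algorithm, attains order $\sigma^2\log n$, which is optimal among all estimators.

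## 1 Introduction

Self-representation models express every data point as a combination of the data points. The coefficient matrix $Z$ usually serves as a similarity graph. Luo et al. [1] gave it a second use: they regard $XZ$ as a cleaned copy of $X$ and pass it to other learning algorithms. They support this step by experiments, and by the intuition that a sparse and low rank $Z$ keeps the subspaces and discards the noise.

We ask how far this intuition holds, and how far any model of the same form can go. The difficulty is that the dictionary and the target contain the same noise, so a point can reproduce its own noise from the other points.

In this paper we (1) construct subspaces on which MSR reduces the noise by at most a constant factor, (2) find the exact order of the worst-case error when $Z$ is also doubly stochastic, and (3) construct a convex penalty that is optimal among all estimators. The loss and the output $XZ$ are those of [1] throughout. For well-sampled data (§2.1) and $p^{C_0}\le n\le e^{\sqrt p}$, where $C_0$ is an absolute constant, the results are as follows.

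| Method, optimally tuned | Order of worst-case squared error | Proof |
|---|---|---|
| MSR, for $\sigma\le 1/p$ | $\sigma^2p$ | Theorem 1 |
| MSR with doubly stochastic $Z$ | $\sigma^2\sqrt{p\log n}$ | Theorems 2, 4 |
| Best convex penalty, and best estimator | $\sigma^2\log n$ | Theorem 3, Proposition 1 |

## 2 Problem Description and a Lower Bound

### 2.1 The Multi-Subspace Denoising Problem

Let $M=[m_1,\dots,m_n]\in\mathbb R^{p\times n}$ hold the clean points. We observe $X=M+N$, where the columns $\eta_j$ of $N$ are independent $\mathcal N(0,\sigma^2I)$ vectors. Write
$$\nu=\sigma\sqrt p,\qquad \ell=\sqrt{\log n},\qquad \theta_j=\eta_j/\|\eta_j\|,\qquad \Theta=[\theta_1,\dots,\theta_n].$$
Let $\tilde X$ be $X$ with a row of ones appended. The MSR model, Eq. (15) of [1], is
$$\min_Z\ \|\tilde X-\tilde XZ\|_{\ell_2/\ell_1}+\lambda\|Z\|_*+\delta\|Z\|_1, \tag{1}$$
where the first norm is the sum of the Euclidean norms of the columns. We measure the output in the same norm:
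$$u_j=Xz_j-m_j,\qquad \operatorname{err}(Z)=\frac1n\sum_j\|u_j\|.$$
The choice $\lambda=\delta=0$ returns $X$, whose error is about $\nu$.

A *partition matrix* $P$ with $L$ blocks has $P_{ij}=1/|I|$ when $i$ and $j$ lie in the same block $I$, and $P_{ij}=0$ otherwise. Let $q_L$ be the minimum of $\|MP-M\|_F^2/n$ over partition matrices with at most $L$ blocks. We call $M$ **well sampled** if $q_{\lfloor n/p\rfloor}\le\sigma^2$. Sufficiently large samples from a bounded union of subspaces have this property (§5).

**Conventions.** The letters $c,C$ denote positive constants. We use standard Gaussian and binomial tail bounds [17] freely. All lower bounds concern the regime
$$p\to\infty,\qquad p^4\le n\le e^{\sqrt p}. \tag{2}$$

Theorems 1 and 4 are proved in the same way. We list properties of the data that hold with probability tending to one. If the theorem failed, there would be a sequence of data sets with these properties, and of minimizers, whose error is of smaller order than claimed. We derive a contradiction along that sequence. *Most $j$* means all but $o(n)$ indices, and $o(\cdot)$ terms are uniform over those indices.

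### 2.2 A Constructive Example

Fix $d\ge0$ and let $K=\lfloor p/(d+1)\rfloor-1$. Choose distinct standard basis vectors $e_k$ and $b_{kl}$ for $0\le k\le K$ and $1\le l\le d$. Put
$$c_0=e_0,\qquad c_k=e_0+e_k\quad(k\ge1).$$
The groups $I_1,\dots,I_K$ each contain $s=\lfloor n/2K\rfloor$ indices, and $I_0$ contains the rest. For $j\in I_k$ let
$$m_j=c_k+\sum_{l=1}^d\xi_{jl}b_{kl}, \tag{3}$$
where the $\xi_{jl}$ are independent and uniform on $[-1,1]$.

These $K+1$ affine subspaces have dimension $d$. They are independent, as [1] requires, and their mutual distances are at least one. The obstacle is that a point of $I_0$ can follow its noise in the direction $e_k$ by moving weight from $I_0$ to $I_k$, at no cost in the $\ell_1$ norm. We show that no trace penalty prevents this without damaging the other groups.

**Lemma 1.** *Let $Z$ minimize (1). Put $t_j=\mathbf 1^Tz_j$ and $r_j=(\eta_j-u_j,\,1-t_j)$. There are vectors $(v_j,a_j)\in\mathbb R^p\times\mathbb R$ of norm at most one, equal to $r_j/\|r_j\|$ when $r_j\neq0$, and a matrix $G$ with $\|G\|_{op}\le1$, such that*
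$$|\langle x_i,v_j\rangle+a_j-\lambda G_{ij}|\le\delta, \tag{4}$$
$$\delta\|z_j\|_1\le\langle Xz_j,v_j\rangle+a_jt_j\le\langle x_j,v_j\rangle+a_j, \tag{5}$$
$$\lambda\|Z\|_*\le\sum_j\big(\langle x_j,v_j\rangle+a_j\big). \tag{6}$$

*Proof.* Optimality gives $\langle x_i,v_j\rangle+a_j=\lambda G_{ij}+\delta S_{ij}$. Here $(v_j,a_j)$ is a subgradient of the Euclidean norm at $r_j$, $G\in\partial\|Z\|_*$ and $S\in\partial\|Z\|_1$. This proves (4). Multiplying by $Z_{ij}$ and summing over $i$ gives
$$\lambda(Z^TG)_{jj}+\delta\|z_j\|_1=\langle Xz_j,v_j\rangle+a_jt_j=\langle x_j,v_j\rangle+a_j-\|r_j\|.$$
The matrix $Z^TG=(Z^TZ)^{1/2}$ has nonnegative diagonal and trace $\|Z\|_*$, so (5) and (6) follow. ∎

**Theorem 1.** *For each $d\ge0$ there is $\gamma_d>0$ with the following property. Assume (2) and $0<\sigma\le1/p$, and let $M$ be given by (3). With probability tending to one, simultaneously for all $\lambda,\delta\ge0$, every minimizer of (1) satisfies*
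$$\operatorname{err}(Z)^2\ge\gamma_d\,\sigma^2p.$$

*Proof.* Constants may depend on $d$. Let $I_l^\pm=\{i\in I_0:\pm\xi_{il}\ge1/2\}$, and define
$$\mu(I_k)=c_k,\qquad \mu(I_l^\pm)=c_0\pm\tfrac34b_{0l}.$$
The following hold with probability tending to one.

- **(A1)** For every $j$, both $|\|\eta_j\|-\nu|$ and $\|\eta_j\|_\infty$ are at most $4\sigma\ell=o(\nu)$.
- **(A2)** We have $|I_l^\pm|\ge n/10$. On each set $I=I_k$ or $I=I_l^\pm$, the mean of the $x_i$ is within $1/p$ of $\mu(I)$.
- **(A3)** For every $j$, at least $K/10$ of the numbers $\langle\eta_j,e_k\rangle$, $1\le k\le K$, exceed $\sigma$.
- **(A4)** The set $J=\{j\in I_0:\sum_l|\xi_{jl}|\le1/2\}$ has at least $cn$ elements.

Suppose that $\operatorname{err}(Z)=o(\nu)$. For most $j$ we then have $\|u_j\|=o(\nu)$ and $\|r_j\|\ge(1-o(1))\nu$. Since $\|m_j\|_1=O(1)$ and $\nu\to0$, (A1) gives
$$\langle e_0,v_j\rangle=o(1),\qquad\langle x_j,v_j\rangle=o(1)\qquad\text{for most }j. \tag{7}$$
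Let $G_j(I)$ be the mean of $G_{ij}$ over $i\in I$. Since $\|G\|_{op}\le1$,
$$\sum_jG_j(I)^2\le1/|I|. \tag{8}$$

*Step 1: the trace norm is large.* Let $B$ be the $K\times n$ matrix whose rows indicate $I_1,\dots,I_K$. Let $X'$ consist of the rows of $X$ along $e_1,\dots,e_K$. Then $\|B\|_{op}=\sqrt s$. Also $\|X'\|_{op}\le\sqrt s+\|N\|_F=O(\sqrt s)$, because $\nu^2\le1/p$. Hence
$$n/4\le Ks-\sum_j\|u_j\|\le\langle B,X'Z\rangle\le Cs\|Z\|_*.$$
Thus $\|Z\|_*\ge cK$. Every summand in (6) is $O(1)$, so $\lambda=O(n/K)$.

*Step 2: the last row of the residual is negligible.* Average (4) over $i\in I_0$. By (7), (8) and Step 1,
$$|a_j|\le\delta+o(1)\qquad\text{for most }j.$$
Next, the $e_0$-coordinate of the identity $Xz_j=m_j+u_j$ is
$$t_j+\sum_iZ_{ij}\langle\eta_i,e_0\rangle=1+\langle u_j,e_0\rangle.$$
So $|1-t_j|\le o(\nu)(1+\|z_j\|_1)$ for most $j$. By (5), $\delta\|z_j\|_1=O(1)$. When $\delta>0$ we therefore also have
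$$|a_j|=|1-t_j|/\|r_j\|\le o(1)(1+1/\delta).$$
The smaller of the two bounds on $|a_j|$ tends to zero, whatever $\delta$ is. Consequently, for most $j$,
$$a_j=o(1),\qquad t_j=1+o(\nu),\qquad\|v_j-\eta_j/\nu\|=o(1). \tag{9}$$
By (7) and (9), the right side of (6) is $o(n)$. Step 1 now gives
$$\lambda=o(n/K). \tag{10}$$

*Step 3: a supporting inequality.* By (5), $(\delta-a_j)t_j\le\langle Xz_j,v_j\rangle$. With (9), this gives $\delta-a_j\le\langle m_j,v_j\rangle+o(\nu)$ for most $j$. Average (4) over any set $I$ in (A2) and use $\nu\le p^{-1/2}$. For most $j$, and all these sets simultaneously,
$$\langle\mu(I)-m_j,v_j\rangle\le\lambda G_j(I)+o(p^{-1/2}). \tag{11}$$

*Step 4: the contradiction.* For the $2d$ sets $I_l^\pm$, the right side of (11) is $o(p^{-1/2})$ for most $j$, by (8) and (10). Let $\beta_j=\max_l|\langle b_{0l},v_j\rangle|$, with $\beta_j=0$ if $d=0$. For most $j\in J$ we obtain
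$$\tfrac34\beta_j-\tfrac12\beta_j\le o(p^{-1/2}),$$
and so $\langle m_j-c_0,v_j\rangle=o(p^{-1/2})$.

Now apply (11) to $I_1,\dots,I_K$. For most $j\in J$,
$$\sum_{k=1}^K\langle e_k,v_j\rangle_+^2\le2\lambda^2\sum_{k=1}^KG_j(I_k)^2+o(1).$$
By (8) and (10), the first term on the right has mean at most $2\lambda^2K/(ns)=o(1)$ over all $j$. So the left side is $o(1)$ for most $j\in J$. But (9) and (A3) make it at least $K/(10p)-o(1)$, which is bounded away from zero. By (A4), this is a contradiction. ∎

## 3 Doubly Stochastic Representation

### 3.1 Two Models

In the example, the points of $I_0$ draw weight from the other groups and supply none in return. We prevent this by imposing the affine constraint of [1] on rows as well as columns. Let
$$\mathcal D=\{Z:\ Z_{ij}\ge0,\ \mathbf 1^TZ=\mathbf 1^T,\ Z\mathbf 1=\mathbf 1\},$$
and consider
$$\min_{Z\in\mathcal D}\ \|X-XZ\|_{\ell_2/\ell_1}+R(Z). \tag{12}$$
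On $\mathcal D$ this loss equals the loss in (1). We study two penalties.

**The MSR penalty** is $R_1(Z)=\lambda\|Z\|_*+\delta\|Z\|_1$. With it, (12) is a semidefinite program. The value of $\delta$ is irrelevant, because $\|Z\|_1=n$ on $\mathcal D$.

**The partition penalty** gives a partition matrix $P$ with $L$ blocks the price
$$r(P)=64\,\sigma p^{-1/2}\big(pL+n\log(2L)\big)$$
and takes the convex envelope
$$R_2(Z)=\min\Big\{\sum_P\pi_P\,r(P):\ Z=\sum_P\pi_PP,\ \ \pi_P\ge0,\ \sum_P\pi_P=1\Big\}.$$
The value is $+\infty$ if $Z$ has no such representation. This penalty depends only on $n$, $p$ and $\sigma$.

### 3.2 Relation to Previous Work

The guarantees for sparse and low rank self-representation in [1,2,3] concern the support of $Z$. The closest analysis of $XZ$ that we know is by Mixon, Villar and Ward [4]. They denoise a mixture with $K$ centers using the semidefinite program of Peng and Wei [5], whose variable is also doubly stochastic. For favorable configurations with separation at least of order $K\sigma$, they obtain mean squared error $O(K^2\sigma^2)$. They note that principal component analysis should give about $K\sigma^2$. Our upper bounds need no separation. For $p\asymp K$ and polynomial $n\ge pK$, they give $\sigma^2\sqrt{K\log K}$ and $\sigma^2\log K$ for the squared mean error.

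Fefferman et al. [6] study denoising by convex projection. Convex estimators are known to be suboptimal on suitably designed sets and fixed designs [7,8]. Theorem 1 is in that spirit, but its dictionary is the noisy data and its penalty couples the columns.

The two smaller rates are familiar for other methods. The scale $\sigma^2\sqrt{p\log n}$ arises in clustering by pairwise distances [9]. The price $r(P)$ is a model selection penalty in the sense of Birgé and Massart [10], whose theory gives the rate of Theorem 3 for a nonconvex search over partitions. Minimizing over the convex hull of the candidates loses such rates in general [11]. We show that here it loses nothing.

Doubly stochastic matrices have also been used for subspace clustering [12] and for smoothing filters [13]. Lemma 2 below combines three known ideas: cells of prescribed mass [14], the relation between averaging and convex order (see [15]), and bounding a denoising error by the distance from the noise to a set of subgradients [16].

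## 4 Theoretical Analysis

### 4.1 Upper Bounds

In this subsection $M$ is arbitrary and $\kappa\le n$ is its number of distinct columns. We assume only that $n\ge2$ and $p\ge C\log n$ for a large absolute constant $C$. Put
$$A(M)=\min_{1\le L\le n}\big(q_L+\sigma^2pL/n\big).$$
Since $q_\kappa=0$, the minimum is attained at some $L\le\kappa$, and $A(M)\le\nu^2$. For well-sampled data, $A(M)\le2\sigma^2$.

Two lemmas precede the theorems. The first says that doubly stochastic mixing of the clean points cannot imitate the noise.

**Lemma 2.** *With probability at least $1-C/n$, there are numbers $0\le\rho_j\le1/8$ with $\sum_j\rho_j^2\le Cn\log(2\kappa)/p$ such that, for all $Z\in\mathcal D$,*
$$\sum_j|\langle\theta_j,Mz_j-m_j\rangle|\le\sum_j\rho_j\|Mz_j-m_j\|. \tag{13}$$

*Proof.* Let $\mu_1,\dots,\mu_\kappa$ be the distinct columns, with $m_j=\mu_{k(j)}$. For $\theta$ uniform on the unit sphere, define
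$$F(w)=\mathbb E\max_k\big(\langle\theta,\mu_k\rangle-w_k\big)+\frac1\kappa\sum_kw_k.$$
Adding a constant to all $w_k$ leaves $F$ unchanged. When $\min_kw_k=0$, we have $F(w)\ge\max_kw_k/\kappa-\max_k\|\mu_k\|$. Thus $F$ has a minimizer $w$.

Let $\Omega_k$ be the closed subset of the sphere on which index $k$ attains the maximum. Ties have probability zero, so
$$0=\partial F/\partial w_k=1/\kappa-\mathbb P(\theta\in\Omega_k).$$
Set $\rho_j=\max_\pm\operatorname{dist}(\pm\theta_j,\Omega_{k(j)})$.

By Lévy's concentration inequality [17], the measures of two subsets of the sphere at distance at least $t$ have product at most $Ce^{-cpt^2}$. Therefore $\mathbb P(\rho_j\ge t)\le C\kappa e^{-cpt^2}$. A union bound gives $\max_j\rho_j\le1/8$. The $\rho_j$ are independent and $\mathbb Ee^{cp\rho_j^2/2}\le C\kappa$. Markov's inequality then gives the bound on $\sum_j\rho_j^2$, except with probability $e^{-n}$.

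Let $Z\in\mathcal D$. Choose signs $\varepsilon_j$ with $\langle\varepsilon_j\theta_j,Mz_j-m_j\rangle\ge0$, and points $\zeta_j\in\Omega_{k(j)}$ within $\rho_j$ of $\varepsilon_j\theta_j$. By the definition of the cells,
$$\sum_j\langle\zeta_j,Mz_j-m_j\rangle=\sum_{i,j}Z_{ij}\langle\zeta_j,m_i-m_j\rangle\le\sum_{i,j}Z_{ij}\big(w_{k(i)}-w_{k(j)}\big)=0.$$
The last equality uses both the row sums and the column sums. Replacing $\zeta_j$ by $\varepsilon_j\theta_j$ and applying the Cauchy–Schwarz inequality proves (13). ∎

It remains to control the noise in the dictionary. Define the convex function
$$W(Z)=\sum_j\Big(|\langle\theta_j,Nz_j\rangle|+\|Nz_j\|^2/\nu\Big).$$

**Lemma 3.** *Suppose that the conclusion of Lemma 2 holds, that $\nu/2\le\|\eta_j\|\le2\nu$ for all $j$, and that $R\ge2W$ on $\mathcal D$. For a partition matrix $P$ put*
$$\Lambda=\sigma^2\log(2\kappa)+\big(\|MP-M\|_F^2+\nu R(P)\big)/n.$$
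*Then every minimizer of (12) satisfies $\operatorname{err}(Z)\le C(\sqrt\Lambda+\Lambda/\nu)$.*

*Proof.* Let $H(t)=t^2/(4\nu+t)$, which is convex and increasing for $t\ge0$. For any vector $u$,
$$H(\|u\|)-2|\langle\theta_j,u\rangle|\le\|\eta_j-u\|-\|\eta_j\|\le|\langle\theta_j,u\rangle|+\|u\|^2/\nu. \tag{14}$$
For the left inequality, write the middle term as
$$\frac{\|u\|^2-2\langle\eta_j,u\rangle}{\|\eta_j-u\|+\|\eta_j\|}.$$
For the right one, use $a-b\le(a^2-b^2)/(2b)$.

Let $E(Z)=\|X-XZ\|_{\ell_2/\ell_1}-\sum_j\|\eta_j\|$, and recall that $u_j=(Mz_j-m_j)+Nz_j$. By (13) and (14),
$$E(Z)\ge\sum_j\Big(H(\|u_j\|)-2\rho_j\|u_j\|-2\rho_j\|Nz_j\|-2|\langle\theta_j,Nz_j\rangle|\Big).$$
For $\rho\le1/8$ we have $2\rho t\le H(t)/2+16\nu\rho^2$, as one checks separately for $t\le4\nu$ and $t\ge4\nu$. Also $2\rho t\le\nu\rho^2+t^2/\nu$. Thus
$$E(Z)\ge\tfrac12\sum_jH(\|u_j\|)-17\nu\sum_j\rho_j^2-2W(Z).$$
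The right inequality of (14), together with (13), gives
$$E(P)\le\nu\sum_j\rho_j^2+3\|MP-M\|_F^2/\nu+2W(P).$$

At a minimizer, $E(Z)+R(Z)\le E(P)+R(P)$. Since $R\ge2W$,
$$\tfrac12\sum_jH(\|u_j\|)\le18\nu\sum_j\rho_j^2+3\|MP-M\|_F^2/\nu+2R(P)\le Cn\Lambda/\nu.$$
Jensen's inequality gives $H(\operatorname{err}(Z))\le C\Lambda/\nu$, which implies the claim. ∎

The condition on $\|\eta_j\|$ holds with probability at least $1-C/n$. So each of the next two theorems reduces to comparing its penalty with $W$.

**Theorem 2.** *Let $p\ge C\log n$ and use $R_1$ with $\lambda=12\sigma\sqrt p$. For every $M$, with probability at least $1-C/n$, every minimizer of (12) satisfies*
$$\operatorname{err}(Z)^2\le C\big(\sigma^2\sqrt{p\log n}+A(M)\big).$$

*Proof.* With the stated probability, $|\langle\eta_i,\theta_j\rangle|\le\tau:=3\sigma\ell$ for all $i\ne j$. For $Z\in\mathcal D$ it follows that
$$|\langle\theta_j,Nz_j\rangle|\le2\nu Z_{jj}+\tau,\qquad\|Nz_j\|^2\le4\nu^2\|z_j\|^2+2\nu\tau. \tag{15}$$
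Since $\|Z\|_{op}\le1$, both $\operatorname{tr}Z$ and $\|Z\|_F^2$ are at most $\|Z\|_*$. Hence $W(Z)\le6\nu\|Z\|_*+3n\tau$.

On $\mathcal D$, the penalty $R=12\nu\|Z\|_*+6n\tau$ differs from $R_1$ by a constant and dominates $2W$. Apply Lemma 3 with a partition attaining $A(M)$, whose trace norm is its number of blocks. This gives $\Lambda\le C(\sigma^2\sqrt{p\log n}+A(M))$. In particular $\Lambda=O(\nu^2)$, so $\Lambda/\nu=O(\sqrt\Lambda)$. ∎

**Theorem 3.** *Let $p\ge C\log n$ and use $R_2$. For every $M$ with $\kappa$ distinct columns, with probability at least $1-C/n$, every minimizer of (12) satisfies*
$$\operatorname{err}(Z)^2\le C\big(\sigma^2\log(2\kappa)+A(M)\big).$$

*Proof.* Let $Y$ be either $N/\sigma$ or $\sqrt p\,\Theta S$, where $S$ is a fixed diagonal sign matrix. The even moments of a coordinate of $\sqrt p\,\theta_j$ are at most the Gaussian ones. So in both cases $\mathbb Ee^{\langle U,Y\rangle}\le e^{\|U\|_F^2/2}$ for all $U$.

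Let $P$ have $L$ blocks, and let $\Gamma$ be an independent standard Gaussian matrix. Then
$$\mathbb Ee^{\|YP\|_F^2/4}=\mathbb Ee^{\langle\Gamma P,Y\rangle/\sqrt2}\le\mathbb Ee^{\|\Gamma P\|_F^2/4}=2^{pL/2}.$$
With $T_L=16(pL+n\log(2L))$, it follows that $\mathbb P(\|YP\|_F^2>T_L)\le(2L)^{-4n}$. There are at most $L^n(2^n+1)\le(2L)^{2n}$ choices of $P$ and $Y$. Summing over $L$, we have $\|YP\|_F^2\le T_L$ for all choices, except with probability $2\cdot4^{-n}$.

On this event,
$$W(P)=\max_S\langle\Theta SP,NP\rangle+\|NP\|_F^2/\nu\le2\sigma T_L/\sqrt p=r(P)/2.$$
Convexity of $W$ gives $R_2\ge2W$. Apply Lemma 3 with a partition attaining $A(M)$. It has at most $\kappa$ blocks, so $\Lambda\le C(\sigma^2\log(2\kappa)+A(M))=O(\nu^2)$. ∎

### 4.2 Matching Lower Bounds

The rate of Theorem 2 cannot be improved by tuning, even in its logarithmic factor.

**Theorem 4.** *There are absolute constants $c,C_0>0$ with the following property. Assume (2) and $n\ge p^{C_0}$, and let $\sigma>0$. There is $M$ with $\lfloor n/p\rfloor$ distinct columns such that, with probability tending to one, for all $\lambda,\delta\ge0$, every minimizer of (12) with $R_1$ satisfies*
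$$\operatorname{err}(Z)^2\ge c\,\sigma^2\sqrt{p\log n}.$$

*Proof.* Rescale so that $\sigma=1$. Put $\Delta^2=\nu\ell$, so that $\ell=o(\Delta)$ and $\Delta=o(\nu)$. Form $\lfloor n/p\rfloor$ groups with sizes between $p$ and $2p$. Give each group one clean point of norm $\Delta$, so that distinct clean points have inner product $o(\Delta^2)$. Random directions show that this is possible.

Join $i\neq j$ by an edge when $\langle\theta_i,\theta_j\rangle\ge\ell/(2\nu)$, and let $D$ be $n$ times the edge probability. The density of this inner product is of order $\sqrt p\,(1-t^2)^{(p-3)/2}$, so $D\ge\sqrt n$ for large $p$. The following hold with probability tending to one.

- **(B1)** $|\|\eta_j\|-\nu|\le4\ell$ and $|\langle\eta_i,m_j\rangle|\le4\Delta\ell$ for all $i,j$. Also $|\langle\eta_i,\theta_j\rangle|\le4\ell$ for $i\ne j$, and $\|N\|_{op}\le2\sqrt n$.
- **(B2)** For all but $n/p$ indices $j$, we have $\langle\eta_i,\theta_j\rangle\le3\sqrt{\log p}$ for every other $i$ in the group of $j$.
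- **(B3)** All degrees lie in $[D/2,2D]$.

Here (B2) follows from Markov's inequality, and (B3) holds because each degree is binomial. By (B1), $\langle m_i,\theta_j\rangle=o(\ell)$ uniformly.

Suppose that $\operatorname{err}(Z)=o(\Delta)$. By optimality, there are subgradients $y_j$ of the Euclidean norm at $\eta_j-u_j$ such that $Z$ maximizes
$$\Phi(Q)=\sum_j\langle XQ_{\cdot j},y_j\rangle-\lambda\|Q\|_*$$
over $Q\in\mathcal D$. These vectors satisfy
$$\|y_j-\theta_j\|\le2\|u_j\|/\|\eta_j\|\le4\|u_j\|/\nu,\qquad\langle u_j,y_j-\theta_j\rangle\le0. \tag{16}$$
The last inequality is monotonicity of subgradients.

*Step 1: the structure of $Z$.* Uniformly, $\langle x_i,m_j\rangle/\Delta^2$ is $1+o(1)$ within groups and $o(1)$ between groups. Also $\langle Xz_j,m_j\rangle/\Delta^2\ge1-\|u_j\|/\Delta$. So the entries of $Z$ between different groups sum to $o(n)$. Pairing $Z$ with the partition matrix of the groups gives
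$$\|Z\|_*\ge n/(3p). \tag{17}$$
Moreover, $\nu Z_{jj}-O(\ell)\le\langle Xz_j,\theta_j\rangle\le o(\ell)+\|u_j\|$. Hence $\operatorname{tr}Z=o(n\Delta/\nu)$.

*Step 2: an upper bound for $\Phi(Z)$.* By (16),
$$\sum_j\langle Xz_j,y_j-\theta_j\rangle\le\frac{4\Delta}{\nu}\sum_j\|u_j\|=o(n\ell).$$
Split $\sum_{i,j}Z_{ij}\langle x_i,\theta_j\rangle$ into diagonal terms, other terms within groups, and terms between groups. Step 1, (B1) and (B2) give
$$\Phi(Z)\le\nu\operatorname{tr}Z-\lambda\|Z\|_*+3n\sqrt{\log p}+o(n\ell). \tag{18}$$
In particular, $\Phi(Z)\le(\nu-\lambda)\operatorname{tr}Z+O(n\ell)$.

On the other hand, (16) and (B1) give $\Phi(I)\ge n(\nu-\lambda)-o(n\Delta)$. Since $\Phi(I)\le\Phi(Z)$ and $\operatorname{tr}Z=o(n)$, we obtain $\nu-\lambda\le\Delta$. Thus $(\nu-\lambda)\operatorname{tr}Z\le o(n\ell)$, and
$$\Phi(Z)\le3n\sqrt{\log p}+o(n\ell). \tag{19}$$

*Step 3: a better matrix.* Let $Q_0$ be the adjacency matrix divided by $4D$. Its row sums lie in $[1/8,1/2]$. Put
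$$\omega=\mathbf 1-Q_0\mathbf 1,\qquad Q=Q_0+\omega\omega^T/(\mathbf 1^T\omega)\in\mathcal D.$$
Then $\|Q\|_*\le\sqrt n\,\|Q_0\|_F+1\le n^{3/4}$, and all entries of $Q$ are at most $1/p$.

As in (15), $\|NQ_{\cdot j}\|^2=O(\nu\ell)$, so $\|XQ_{\cdot j}\|=O(\Delta)$. By (16), replacing each $y_j$ by $\theta_j$ changes $\Phi(Q)$ by $o(n\ell)$. After this replacement, the linear part of $\Phi(Q)$ has three contributions.

- The clean points contribute $o(n\ell)$.
- The noise paired with $Q_0$ contributes at least $n\ell/32$, because $\langle\eta_i,\theta_j\rangle\ge\ell/4$ on edges.
- The noise paired with the rank-one term contributes at most $\|N\|_{op}\|\Theta\|_{op}=O(n/\nu)$ in absolute value.

Therefore
$$\Phi(Q)\ge n\ell/32-o(n\ell)-\lambda n^{3/4}. \tag{20}$$

Now use $\Phi(Q)\le\Phi(Z)$. By (17), (18) and (20), $\lambda(n/(3p)-n^{3/4})\le n\nu$. For $C_0\ge7$ this gives $\lambda=O(p^{3/2})$, and hence $\lambda n^{3/4}=o(n)$. Comparing (19) and (20) yields
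$$\sqrt{\log n}\le(96+o(1))\sqrt{\log p},$$
which is false when $C_0$ is large enough. ∎

The optimality of Theorem 3 follows from a standard use of Fano's inequality.

**Proposition 1.** *Assume (2) and let $p$ be large. For every estimator $\hat M(X)$, there is $M$ with at most $n/p$ distinct columns such that, with probability at least $1/2$,*
$$\Big(\frac1n\sum_j\|\hat m_j-m_j\|\Big)^2\ge c\,\sigma^2\log n.$$

*Proof.* Let $L=\lfloor n/p\rfloor$ and $\Delta^2=\sigma^2(\log L)/4$. Since $\log L=o(p)$, there are $L$ points of norm $\Delta$ at mutual distances at least $\Delta$. Draw the $m_j$ independently and uniformly from them.

The mutual information between $m_j$ and $X$ is at most $\Delta^2/(2\sigma^2)=(\log L)/8$. Fano's inequality gives
$$\mathbb P\big(\|\hat m_j-m_j\|<\Delta/2\big)\le\frac18+\frac{\log2}{\log L}\le\frac14.$$
By Markov's inequality, with probability at least $1/2$, at least half of the columns have error at least $\Delta/2$. The same then holds for some fixed $M$. ∎

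## 5 Applications

### 5.1 Preprocessing Unions of Affine Subspaces

Suppose that the clean points lie on $K$ affine subspaces of dimension at most $d$, with each group inside a ball of radius $h$. The subspaces may be dependent and may intersect. The groups are covered by at most $K(1+2h/\sigma)^d$ balls of radius $\sigma$. So $M$ is well sampled once
$$n\ge pK(1+2h/\sigma)^d.$$
If also $p\ge C\log n$, Theorems 2 and 3 give squared errors $O(\sigma^2\sqrt{p\log n})$ and $O(\sigma^2\log n)$. Both models need $\sigma$, but neither needs $K$, the dimensions, or the memberships.

For example, take (3) with fixed $d$, $\sigma=1/p$ and $n=p^{d+4}$. On these same data, MSR has squared error at least of order $\sigma^2p$. The two new models have squared errors $O(\sigma^2\sqrt{p\log p})$ and $O(\sigma^2\log p)$.

### 5.2 Preprocessing Gaussian Mixtures

Suppose that the clean points take $K$ values and $p\ge C\log n$. Theorem 3 gives
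$$\operatorname{err}(Z)^2\le C\sigma^2\big(\log(2K)+pK/n\big).$$
This requires no assumption on the separation or diameter of the centers, or on the sizes of the groups.

## 6 Conclusions

At low noise, sparsity and low rank do not ensure that $XZ$ improves on $X$ by more than a constant factor, even for independent and well separated subspaces. For well-sampled data in the range studied here, making $Z$ doubly stochastic replaces the factor $p$ in the worst-case squared error by $\sqrt{p\log n}$. Changing the convex penalty as well replaces it by the optimal factor $\log n$.

Two questions remain. The partition penalty has exponentially many atoms, and we do not know whether an efficiently computable penalty attains its rate. Our sample size for $d$-dimensional subspaces is exponential in $d$, and we do not know whether a data-independent convex penalty can avoid this.

## References

1. Luo, D., Nie, F., Ding, C., Huang, H.: Multi-subspace representation and discovery. In: ECML PKDD, LNAI 6912, pp. 405–420 (2011)
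2. Wang, Y.-X., Xu, H., Leng, C.: Provable subspace clustering: When LRR meets SSC. In: NIPS (2013)
3. Wang, Y., Wang, Y.-X., Singh, A.: Graph connectivity in noisy sparse subspace clustering. In: AISTATS (2016)
4. Mixon, D.G., Villar, S., Ward, R.: Clustering subgaussian mixtures by semidefinite programming. Information and Inference 6 (2017)
5. Peng, J., Wei, Y.: Approximating K-means-type clustering via semidefinite programming. SIAM J. Optimization 18 (2007)
6. Fefferman, C., Gangopadhyay, A., Lassas, M., Marty, J., Narayanan, H.: Denoising data using convex relaxations. arXiv:2605.02327 (2026)
7. Chatterjee, S.: A new perspective on least squares under convex constraint. Annals of Statistics 42 (2014)
8. Zhang, Y., Wainwright, M.J., Jordan, M.I.: Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electronic J. Statistics 11 (2017)
9. Arora, S., Kannan, R.: Learning mixtures of arbitrary Gaussians. In: STOC (2001)
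10. Birgé, L., Massart, P.: Gaussian model selection. J. European Math. Soc. 3 (2001)
11. Lecué, G., Mendelson, S.: Aggregation via empirical risk minimization. Probability Theory and Related Fields 145 (2009)
12. Lim, D., Vidal, R., Haeffele, B.D.: Doubly stochastic subspace clustering. arXiv:2011.14859 (2020)
13. Milanfar, P.: Symmetrizing smoothing filters. SIAM J. Imaging Sciences 6 (2013)
14. Aurenhammer, F., Hoffmann, F., Aronov, B.: Minkowski-type theorems and least-squares clustering. Algorithmica 20 (1998)
15. Gozlan, N., Juillet, N.: On a mixture of Brenier and Strassen theorems. Proc. London Math. Soc. 120 (2020)
16. Oymak, S., Hassibi, B.: Sharp MSE bounds for proximal denoising. Foundations of Computational Mathematics 16 (2016)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
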